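# The Price of Determinism in Minimax Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much worst-case loss must be given up if the minimax decision rule of Farnia and Tse may not randomize? We answer this question for every finite loss function. The largest ratio between the deterministic and randomized minimax risks is also the best approximation factor achievable for the deterministic problem in polynomial time, unless P = NP. It is attained by rescaling and shifting the maximum entropy predictor. For the 0-1 loss the factor is 2. If the uncertainty set also fixes the label marginal, the usual most-likely-label rule is suboptimal: the factor is 3/2 for two classes, 8/5 for three, and tends to 5/3 as the number of classes grows. We also find the exact factor for binary rules with a given number of random bits. Under the Exponential Time Hypothesis, we determine the running time needed to beat these factors as a function of the uncertainty radius.

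## 1 Introduction

In the minimax approach to supervised learning, a prediction rule is judged by its worst-case loss over a set of distributions built from the data. Farnia and Tse [1], extending the maximum entropy theory of Grünwald and Dawid [2], proposed a set that fixes the feature marginal and approximately fixes the cross-moments of features and labels. The minimax problem over all decision rules then becomes a convex program. For the 0-1 loss its solution is a randomized linear classifier, the maximum entropy machine (MEM). Related formulations for general loss matrices appear in [3, 4].

Section 2.2 of [1] credits randomization with making this problem tractable, but does not prove that it is needed. Since random predictions are often unacceptable in practice [8], it is natural to ask how far the tractability extends to deterministic rules. The hardness of empirical 0-1 risk minimization [11] does not settle the question, because the worst-case objective is different and can be approximated within a constant factor.

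The best earlier factor we know of is 2. Eban et al. [5] obtain it with the hinge loss, for sets defined by low-order marginals. For such sets, [6] gives a randomized rule with factor 2 and a deterministic one with factor 4. Mazuelas et al. [7] consider predicting the most likely label of a randomized minimax rule, which at most doubles the error. The benefit of randomization in general distributionally robust optimization is studied in [9, 10]. We know of no matching computational lower bound for the sets of [1].

We determine the optimal factor, both for the set $\Gamma$ of [1] and for the subset $\Gamma^+$ that also fixes the label marginal. The latter corresponds to a model with an unpenalized intercept. Each entry below is achieved in polynomial time, and every smaller factor is NP-hard to achieve.

| Loss and rules | Set | Optimal factor |
|---|---|---|
| 0-1 loss, $K\ge2$ classes | $\Gamma$ | $2$ |
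| top-$k$ loss | $\Gamma$ | $k+1$ |
| 0-1 loss, $K=2$ | $\Gamma^+$ | $3/2$ |
| 0-1 loss, $K=3$ | $\Gamma^+$ | $8/5$ |
| 0-1 loss, $K\ge7$, $r=\lceil K/2\rceil$ | $\Gamma^+$ | $(5r-2)/(3r-1)$ |
| 0-1 loss, $K=2$, $\ell\ge1$ random bits | $\Gamma$ | $1+1/(2^\ell+1)$ |
| 0-1 loss, $K=2$, $\ell\ge1$ random bits | $\Gamma^+$ | $1+1/2^{\ell+1}$ |

The lower bounds come from one reduction, which turns any gap between deterministic and randomized risk into NP-hardness. Raghavendra [12] proved a theorem of this kind for constraint satisfaction by reducing from Unique Games. We reduce from Label Cover, using linear encodings of labels in the spirit of Guruswami et al. [13]. Our explicit upper bounds use random thresholds on a simplex, an idea familiar from multiway cut [14].

## 2 Two Examples

We begin with binary classification, where $Y\in\{-1,+1\}$. The claims made here follow from Sections 3–5.

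### 2.1 No Intercept: SVM Is Optimal

MEM minimizes the regularized average of the minimax hinge loss $f(v)=\max\{0,\frac{1-v}2,-v\}$ of the margin $v=y\boldsymbol\alpha^T\mathbf x$. The best deterministic rule, among all functions of $\mathbf x$, is the sign of a linear predictor fitted with the non-convex loss
$$g(v)=\tfrac12\big(1-v+\big||v|-1\big|\big).$$
These losses satisfy $g(v)\le\max\{0,1-v\}\le2f(v)$. Hence SVM, with the same regularizer, has at most twice the worst-case error of MEM.

We show that no polynomial-time method guarantees a smaller factor, even relative to the best deterministic rule, unless P = NP. Thus the hinge loss, which [1] regards as ad hoc, has the optimal guarantee among efficient deterministic methods.

### 2.2 Fixed Label Marginal: Thresholds at 1/3 and 2/3

Now suppose the label marginal is fixed. The standard way to derandomize MEM is to threshold its probability of predicting $+1$ at $1/2$. This can still lose a factor of 2.

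Let $X$ be uniform on $\{\pm1,\pm\gamma\}$ with $\gamma<1/4$, and take uncertainty radius $\gamma$. Let $Y=X$ at $\pm1$, and let $Y$ be a fair coin at $\pm\gamma$. MEM has score $x$ and worst-case error $1/4+\gamma$. The rule $\operatorname{sign}(x)$ has worst-case error at least $1/2$, since the adversary may set $Y=-\operatorname{sign}(X)$ at $\pm\gamma$.

Instead, threshold the probability at $1/3$ and at $2/3$, and keep the better rule. On every instance this loses a factor of at most $3/2$, and that factor is optimal.

## 3 Deterministic Robust Decision Rules

### 3.1 Distribution Sets and the Price of Determinism

Fix labels $\mathcal Y=\{1,\dots,K\}$ with $t=K-1\ge1$, a finite action set $\mathcal A$, and a rational loss $L:\mathcal Y\times\mathcal A\to[0,1]$. We assume that no action has zero loss on all labels. For a distribution $\zeta$ on $\mathcal A$, write $L(y,\zeta)$ for the expected loss. Also fix a rational $q\in[1,2]$ with conjugate exponent $p$.

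An *instance* consists of a rational $\epsilon\ge0$ and a finitely supported rational distribution $Q$ of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^d$ and $\|\mathbf X\|_2\le1$. Define
$$\Gamma=\Big\{P:\ P_{\mathbf X}=Q_{\mathbf X},\ \ \big\|\mathbb E_P[\mathbf 1(Y=i)\mathbf X]-\mathbb E_Q[\mathbf 1(Y=i)\mathbf X]\big\|_p\le\epsilon\ \text{ for } i\le t\Big\},$$
$$\Gamma^+=\{P\in\Gamma:\ P_Y=Q_Y\}.$$
We treat both sets together. The space of *offsets* is $\mathcal B=\{\mathbf 0\}$ for $\Gamma$ and $\mathcal B=\mathbb R^K$ for $\Gamma^+$.

Let $W(\psi)$ be the maximum of $\mathbb E_P[L(Y,\psi(\mathbf X))]$ over the chosen set. Let $R$ and $D$ be the minima of $W$ over all randomized and all deterministic rules, respectively. By [1], $R$ is the maximum conditional entropy. The **price of determinism** is
$$\kappa=\sup\{D/R:\ \text{instances with } R>0\}.$$
When the set matters, we write $\kappa(L)$ for $\Gamma$ and $\kappa^+(L)$ for $\Gamma^+$. Playing the most likely action shows that $D\le|\mathcal A|R$. Thus $\kappa$ is finite, and $D\le\kappa R$ on every instance.

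### 3.2 Duality

We identify $\mathbf z\in\mathbb R^t$ with $(\mathbf z,0)\in\mathbb R^K$. For $\mathbf z\in\mathbb R^K$, put
$$F(\mathbf z)=\min_\zeta\max_y\{L(y,\zeta)+z_y\},\qquad G(\mathbf z)=\min_{a\in\mathcal A}\max_y\{L(y,a)+z_y\},$$
$$f(y,\mathbf z)=F(\mathbf z)-z_y,\qquad g(y,\mathbf z)=G(\mathbf z)-z_y,\qquad h(y,\mathbf z)=\max_{y'}z_{y'}-z_y.$$
The functions $f,g,h$ are 2-Lipschitz in $\|\cdot\|_\infty$, and are unchanged when a constant is added to all coordinates. The function $f$ is convex, $h$ is convex and positively homogeneous, and
$$0\le h\le f\le g\le h+1.\tag{1}$$

For $\mathbf A\in\mathbb R^{t\times d}$ with rows $\mathbf A_i$, let $\Omega(\mathbf A)=\epsilon\sum_i\|\mathbf A_i\|_q$. Let $\psi_{\mathbf A,\mathbf b}(\mathbf x)$ be the first action attaining $G(\mathbf A\mathbf x+\mathbf b)$. The next lemma is the Lagrangian argument of [1], applied to a fixed rule.

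**Lemma 1.** *Write $\mathbf Z=\mathbf A\mathbf X+\mathbf b$, and take infima over $\mathbf A$ and $\mathbf b\in\mathcal B$. Every rule $\psi$ satisfies*
$$W(\psi)=\inf\ \mathbb E_Q\Big[\max_y\{L(y,\psi(\mathbf X))+Z_y\}-Z_Y\Big]+\Omega(\mathbf A).\tag{2}$$
*Consequently,*
$$R=\inf\ \mathbb E_Q f(Y,\mathbf Z)+\Omega(\mathbf A),\qquad D=\inf\ \mathbb E_Q g(Y,\mathbf Z)+\Omega(\mathbf A),\tag{3}$$
*and $W(\psi_{\mathbf A,\mathbf b})\le\mathbb E_Q g(Y,\mathbf Z)+\Omega(\mathbf A)$.*

All proofs are in the Appendix. Both (2) and the first problem in (3) are convex programs, solvable to any prescribed accuracy in polynomial time.

## 4 Optimal Derandomization of the Maximum Entropy Rule

Consider the following *rescaling algorithm*.

1. Find a near-optimal rational solution $(\mathbf A,\mathbf b_0)$ of the convex problem in (3). Put $\mathbf Z=\mathbf A\mathbf X+\mathbf b_0$, and let $\omega$ be a close rational upper bound on $\Omega(\mathbf A)$.
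2. Minimize $\mathbb E_Q g(Y,s\mathbf Z+\mathbf b)+\omega s$ over $s\ge0$ and $\mathbf b\in\mathcal B$.
3. Return $\psi_{s\mathbf A,\,s\mathbf b_0+\mathbf b}$.

Step 2 is non-convex, but it has at most $K+1$ variables. The following two statements hold for every loss above and for both sets.

**Theorem 1.A (Algorithm).** *For every $\delta>0$, the rescaling algorithm finds a deterministic rule with $W\le\kappa R+\delta$, in time polynomial in the input size and $\log(1/\delta)$.*

**Theorem 1.B (Lower Bound).** *For every $1\le\kappa'<\kappa$ there are constants $c'>\kappa'c>0$ such that it is NP-hard to distinguish $D\le c$ from $D\ge c'$. Hence, unless P = NP, no polynomial-time algorithm always finds a deterministic rule with $W\le\kappa'D$.*

The lower bound places no restriction on the form of the rule. It applies even if the algorithm only has to list its predictions on the support of $Q$.

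Both statements follow from one construction. A *profile* consists of a finitely supported rational distribution $\mu$ of $(\mathbf Z,Y)\in\mathbb R^K\times\mathcal Y$ and a rational $\omega\ge0$. Its two values are
$$R_0=\mathbb E_\mu f(Y,\mathbf Z)+\omega,\qquad D_0=\inf_{s\ge0,\ \mathbf b\in\mathcal B}\ \mathbb E_\mu g(Y,s\mathbf Z+\mathbf b)+\omega s.$$

**Proposition 1.** *Fix a profile and $\delta>0$. There is a polynomial-time map from 3SAT formulas of size $N$ to instances with $1/\epsilon\le N^{1/q+o(1)}$ such that:*

1. *$R\le R_0+\delta$ for every formula;*
2. *$D\le R_0+\delta$ if the formula is satisfiable;*
3. *$D\ge D_0-\delta$ if it is unsatisfiable.*

*The same conclusions hold for every smaller $\epsilon$, including $\epsilon=0$.*

The construction places random draws from the optimal randomized action into extra features. A satisfying assignment lets a linear predictor read a single draw and use it as its coin. Without such an assignment, a predictor can only average many draws, and they cancel.

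### 4.1 Running Time and the Uncertainty Radius

Theorem 3 of [1] shows that a positive $\epsilon$ controls generalization. It also controls the time needed to beat $\kappa$, with an exponent determined by the norm. The net argument and the scaling of the lower bound below adapt those of Diakonikolas, Kane and Manurangsi [15] for halfspaces with a Euclidean margin.

**Theorem 2.** *(a) For $0<\epsilon,\delta\le1/2$, a deterministic rule with $W\le D+\delta$ can be found in time $\exp\big(O((\epsilon\delta)^{-q}\log\frac1{\epsilon\delta})\big)$ times a polynomial in the input size.*

*(b) Assume the Exponential Time Hypothesis, and let $1\le\kappa'<\kappa$ and $q'<q$. For some $\delta>0$, no algorithm guarantees $W\le\kappa'D+\delta$ in time $\exp(O(\epsilon^{-q'}))$ times a polynomial.*

### 4.2 Computing the Price

Profiles give lower bounds on $\kappa$. Upper bounds come from choosing the scale and the offset at random. For a randomized rule $\psi$, let $\psi^{s,\mathbf b}(\mathbf x)$ be the first action attaining $G(\mathbf b-sL(\cdot,\psi(\mathbf x)))$.

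**Lemma 2.** *Let $(S,\mathbf T)$ be a finitely supported random element of $[0,\infty)\times\mathcal B$ with $\mathbb E\mathbf T=\mathbf 0$, and suppose that*
$$\mathbb E\,G\big(\mathbf T-S\,L(\cdot,\zeta)\big)\le0\quad\text{for every }\zeta.\tag{4}$$
*Then $\mathbb E\,W(\psi^{S,\mathbf T})\le\mathbb E[S]\,W(\psi)$ for every $\psi$. In particular, $\kappa\le\mathbb E S$.*

The worst case inside the expectation is taken after $(S,\mathbf T)$ is drawn, so one of the deterministic candidates meets the bound. The proof uses only the fixed marginals. The lemma therefore applies to any uncertainty set with those marginals fixed, including population-level sets.

### 4.3 Examples: 0-1 and Top-$k$ Losses

For the top-$k$ loss, an action is a set $a$ of $k<K$ labels, and $L(y,a)=\mathbf 1(y\notin a)$. The case $k=1$ is the 0-1 loss.

**Theorem 3.** *(a) The top-$k$ loss has $\kappa(L)=k+1$.*

*(b) Let $r=\lceil K/2\rceil$. For $K\in\{2,3\}$ and for all $K\ge7$,*
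$$\kappa^+(L_{0\text{-}1})=\frac{5r-2}{3r-1}.$$
*For $K\in\{4,5,6\}$, the value lies between this expression and $18/11$. In particular, its supremum over $K$ is $5/3$.*

For large $K$ the rounding is simple: add a bonus of about $2/5$ to the MEM probabilities of a random half of the labels, and predict the largest. We do not determine the numerical value for $K=4,5,6$, although Theorem 1 shows that the rescaling algorithm is optimal there too.

## 5 Rules with Limited Randomness

Consider binary rules that may roll one fair $m$-sided die per prediction. Thus $m=1$ gives deterministic rules, and $m=2^\ell$ gives rules with $\ell$ random bits. Describing a prediction by its mean, these are exactly the deterministic rules for
$$L_m(y,a)=\frac{1-ya}2,\qquad y=\pm1,\qquad a\in\mathcal A_m=\{-1,-1+\tfrac2m,\dots,1\}.$$
The randomized risk $R$ does not depend on $m$, and Theorems 1 and 2 apply.

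**Theorem 4.** *For every $m\ge1$,*
$$\kappa^+(L_m)=1+\frac1{2m},\qquad \kappa(L_m)=\begin{cases}1+\frac1m&m\text{ odd},\\[2pt] 1+\frac1{m+1}&m\text{ even}.\end{cases}$$

So the problem is NP-hard for every fixed number of random bits. For deterministic rules we also obtain the exact threshold at each error level.

**Corollary 1.** *For the binary 0-1 loss and every sufficiently small $\delta>0$, it is NP-hard to distinguish $D\le c+\delta$ from*

- *$D\ge2c-\delta$, for $\Gamma$ and any $0<c\le1/2$;*
- *$D\ge3c/2-\delta$, for $\Gamma^+$ and any $0<c\le1/3$.*

Over $\Gamma^+$, some constant classifier always has worst-case error at most $1/2$. It is thus NP-hard to improve on $1/2$ by any fixed amount, even when a deterministic rule with worst-case error close to $1/3$ exists.

## 6 Appendix

Throughout, $\operatorname{osc}(\mathbf z)=\max_y z_y-\min_y z_y$, taken over all $K$ coordinates.

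### 6.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Suppose $P_{\mathbf X}=Q_{\mathbf X}$. The infimum over $(\mathbf A,\mathbf b)$ of
$$\mathbb E_P[Z_Y]-\mathbb E_Q[Z_Y]+\Omega(\mathbf A)$$
is $0$ if $P$ belongs to the uncertainty set, and $-\infty$ otherwise. Add $\mathbb E_P[L(Y,\psi(\mathbf X))]$. The resulting function is convex in $(\mathbf A,\mathbf b)$ and affine in $P$, which ranges over a compact convex set. Sion's theorem [18] lets us maximize over $P$ first. Doing so separately at each $\mathbf x$ gives (2).

Minimizing over $\psi(\mathbf x)$ at each $\mathbf x$ gives (3). The last claim is (2) evaluated at the given $(\mathbf A,\mathbf b)$. ∎

**Lemma 2.** By the definition of $\psi^{s,\mathbf b}$, for all $\mathbf x$ and $y$,
$$L(y,\psi^{s,\mathbf b}(\mathbf x))\le sL(y,\psi(\mathbf x))-b_y+G\big(\mathbf b-sL(\cdot,\psi(\mathbf x))\big).$$
The expectations of the last two terms are constant across the uncertainty set. Therefore
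$$W(\psi^{s,\mathbf b})\le sW(\psi)-\mathbb E_Q[b_Y]+\mathbb E_Q\,G\big(\mathbf b-sL(\cdot,\psi(\mathbf X))\big).$$
Average over $(S,\mathbf T)$, and use $\mathbb E\mathbf T=\mathbf 0$ and (4). ∎

### 6.2 Proof of Proposition 1

A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $(\sigma_w)$ satisfies the edge $e=(u,v)$ if $\pi_e(\sigma_u)=\sigma_v$. We use the following theorem of Moshkovitz and Raz [16].

> For each fixed $\eta>0$ there is a polynomial-time reduction from 3SAT formulas of size $N$ to Label Cover with a constant-size alphabet and at most $N^{1+o(1)}$ edges. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, every labeling satisfies at most an $\eta$ fraction.

We may assume that $\delta<1$ is rational. Put $\lambda=\delta/(4K)$. A large integer $\Lambda$ and a small $\eta$ will be chosen at the end, depending only on $K$, $\delta$ and the profile.

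#### 6.2.1 Construction

Normalize the profile so that $Z_K=0$. For each $\mathbf z$ in its support, fix a rational $\zeta_{\mathbf z}$ attaining $F(\mathbf z)$. Let $\boldsymbol\xi(\mathbf z,a)\in\mathbb R^t$ be the vector $L(\cdot,\zeta_{\mathbf z})-L(\cdot,a)$, shifted by a constant so that its last coordinate is zero. Then $\|\boldsymbol\xi\|_\infty\le2$, and $\boldsymbol\xi$ has mean zero when $a\sim\zeta_{\mathbf z}$. Using the action $a$ in the definition of $G$ gives
$$g(y,\mathbf z+\boldsymbol\xi(\mathbf z,a))\le f(y,\mathbf z)+L(y,a)-L(y,\zeta_{\mathbf z}).$$
Hence
$$\mathbb E_{a\sim\zeta_{\mathbf z}}\,g(y,\mathbf z+\boldsymbol\xi(\mathbf z,a))\le f(y,\mathbf z).\tag{5}$$

The features come in blocks of $t$ coordinates. There is one base block, and one block for each $(w,\sigma)\in(U\cup V)\times\Sigma$. Accordingly, $\mathbf A$ consists of $t\times t$ matrices $\mathbf B$ and $\mathbf C_{w,\sigma}$.

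*Main examples.* Draw $(\mathbf Z,Y)\sim\mu$ and an independent uniform edge $e=(u,v)$. Given these, draw $a_\sigma\sim\zeta_{\mathbf Z}$ independently for each $\sigma\in\Sigma$. Put $\mathbf Z$ in the base block, $\boldsymbol\xi(\mathbf Z,a_\sigma)$ in block $(v,\sigma)$, and zeros elsewhere. The label is $Y$. The average of $g$ over these examples is
$$M(\mathbf A,\mathbf b)=\mathbb E\,g\Big(Y,\ \mathbf B\mathbf Z+\mathbf b+\sum_\sigma\mathbf C_{v,\sigma}\boldsymbol\xi(\mathbf Z,a_\sigma)\Big).$$

*A penalty.* Define a norm on $t\times t$ matrices by
$$\|\mathbf C\|=\sum_{j=1}^t\operatorname{osc}(\mathbf C\mathbf e_j)=\sum_{j=1}^t\big[h(K,\mathbf C\mathbf e_j)+h(K,-\mathbf C\mathbf e_j)\big].$$
It satisfies $\|\mathbf I\|=t$ and $\|\mathbf C\boldsymbol\xi\|_\infty\le\|\mathbf C\|\,\|\boldsymbol\xi\|_\infty$. Let $\mathbf r_j=-\mathbf e_j$ for $j\le t$, and let $\mathbf r_K=(1,\dots,1)\in\mathbb R^t$. Put
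$$\Pi_0=\sum_{j=1}^K\sum_{y\ne j}h(y,\mathbf B\mathbf r_j),\qquad \Theta_w=\sum_\sigma\|\mathbf C_{w,\sigma}\|,\qquad \Delta_e=\sum_{\sigma'}\Big\|\mathbf C_{v,\sigma'}-\sum_{\sigma\in\pi_e^{-1}(\sigma')}\mathbf C_{u,\sigma}\Big\|,$$
$$\Pi(\mathbf A)=\omega\,h(K,\mathbf B\mathbf e_1)+\Lambda\Pi_0+\Lambda\,\mathbb E_e\Delta_e+\lambda\,\mathbb E_e[\Theta_u+\Theta_v].$$
Expanding the norms writes $\Pi(\mathbf A)=\sum_i\beta_i h(y_i,\mathbf A\mathbf x_i)$ with $O(|E|)$ terms. The total weight $\bar\beta=\sum_i\beta_i$ and the norms $\|\mathbf x_i\|_2$ are bounded by constants.

*The distribution.* Put $\gamma=\lambda/K$. The distribution $Q$ produces:

- a main example, with probability $1-\lambda-\gamma$;
- the example $(\bar\beta\mathbf x_i/\gamma,\ y_i)$, with probability $\gamma\beta_i/\bar\beta$ for each $i$;
- the zero feature vector with a uniform label, with probability $\lambda$.

By (1) and homogeneity, the second group contributes at least $\Pi(\mathbf A)-\gamma\operatorname{osc}(\mathbf b)$ to $\mathbb E_Q g$. The third contributes at least $\lambda\operatorname{osc}(\mathbf b)/K$. When $\mathbf b=\mathbf 0$, they contribute at most $\Pi(\mathbf A)+\gamma$ and $\lambda$, respectively. Thus
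$$\mathbb E_Q g(Y,\mathbf A\mathbf X+\mathbf b)\ge(1-2\lambda)M(\mathbf A,\mathbf b)+\Pi(\mathbf A),\tag{6}$$
$$\mathbb E_Q g(Y,\mathbf A\mathbf X)\le M(\mathbf A,\mathbf 0)+\Pi(\mathbf A)+2\lambda.\tag{7}$$

Finally, divide all features by a constant so that $\|\mathbf X\|_2\le1$. This only multiplies $\Omega$ by a constant, so we keep the unscaled notation. Choose $\epsilon$ of order $|E|^{-1/q}$, small enough that $\Omega(\mathbf A)\le\delta/2$ for every 0-1 matrix with at most $1+|U|+|V|$ ones per row.

#### 6.2.2 Upper Bounds

Given a labeling that satisfies all edges, take $\mathbf B=\mathbf I$ and $\mathbf C_{w,\sigma}=\mathbf 1(\sigma=\sigma_w)\mathbf I$. Then $\Pi_0=\Delta_e=0$ and $\Pi=\omega+2t\lambda$. By (5), $M(\mathbf A,\mathbf 0)\le\mathbb E_\mu f$. Now (3) and (7) give
$$D\le R_0+2K\lambda+\delta/2=R_0+\delta.$$

For an arbitrary formula, take $\mathbf B=\mathbf I$ and all $\mathbf C_{w,\sigma}=\mathbf 0$. Inequality (7) also holds with $f$ in place of $g$ on both sides, and it gives $R\le R_0+\delta$.

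#### 6.2.3 Lower Bound

Suppose the formula is unsatisfiable, and fix $(\mathbf A,\mathbf b)$. We show that $\mathbb E_Q g\ge D_0-\delta$. Taking $s=0$ and zero offset shows that $D_0\le1$, so we may assume $\mathbb E_Q g\le1$. By (6),
$$\Pi_0\le1/\Lambda,\qquad\mathbb E_e\Delta_e\le1/\Lambda,\qquad\mathbb E_e[\Theta_u+\Theta_v]\le1/\lambda.\tag{8}$$

*The base matrix is nearly scalar.* Every coordinate $y\ne j$ of $\mathbf B\mathbf r_j$ is within $1/\Lambda$ of the largest coordinate. For $j\le t$, comparison with the zero last coordinate gives $|B_{yj}|\le1/\Lambda$ for $y\ne j$, and $B_{jj}\ge-1/\Lambda$. For $j=K$, the row sums of $\mathbf B$ differ by at most $1/\Lambda$. The diagonal entries therefore differ by at most $(2t-1)/\Lambda$. With $s=\max\{B_{11},0\}$, we obtain
$$\|\mathbf B\mathbf z-s\mathbf z\|_\infty\le2t\|\mathbf z\|_1/\Lambda,\qquad\Pi(\mathbf A)\ge\omega s.\tag{9}$$

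*The other matrices are spread out.* Put $m_v=\max_\sigma\|\mathbf C_{v,\sigma}\|$. Give each $v\in V$ a label attaining this maximum. Give each $u\in U$ the label $\sigma$ with probability $\|\mathbf C_{u,\sigma}\|/\Theta_u$, choosing arbitrarily if $\Theta_u=0$. Let $p_e$ be the probability that $e$ is satisfied. Then $\mathbb E_e p_e\le\eta$, and the triangle inequality gives $m_v\le\Delta_e+\Theta_up_e$. By Cauchy–Schwarz and (8),
$$\mathbb E_e\sqrt{m_v}\le\Lambda^{-1/2}+\sqrt{\eta/\lambda}.$$
A second application gives
$$\mathbb E_e(m_v\Theta_v)^{1/4}\le\big(\Lambda^{-1/2}+\sqrt{\eta/\lambda}\big)^{1/2}\lambda^{-1/4}.\tag{10}$$

*The extra features do not help.* Condition on $(\mathbf Z,Y)$ and $e$. The vector $\boldsymbol\nu=\sum_\sigma\mathbf C_{v,\sigma}\boldsymbol\xi(\mathbf Z,a_\sigma)$ is a sum of independent centered vectors, so
$$\mathbb E\|\boldsymbol\nu\|_2^2\le4t\sum_\sigma\|\mathbf C_{v,\sigma}\|^2\le4t\,m_v\Theta_v.$$
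For any fixed $\mathbf z'$, the Lipschitz property gives $\mathbb E g(y,\mathbf z'+\boldsymbol\nu)\ge g(y,\mathbf z')-4\sqrt{tm_v\Theta_v}$. Also, (1) and Jensen's inequality give $\mathbb E g(y,\mathbf z'+\boldsymbol\nu)\ge h(y,\mathbf z')\ge g(y,\mathbf z')-1$. Since $\min\{1,x\}\le\sqrt x$,
$$\mathbb E g(y,\mathbf z'+\boldsymbol\nu)\ge g(y,\mathbf z')-2(tm_v\Theta_v)^{1/4}.\tag{11}$$

The bounds (9)–(11) do not involve $|\Sigma|$. We can therefore choose $\Lambda$ and $\eta$ so that they imply
$$M(\mathbf A,\mathbf b)\ge\mathbb E_\mu g(Y,s\mathbf Z+\mathbf b)-\delta/2.$$
By (6) and (9),
$$\mathbb E_Q g\ge(1-2\lambda)\big(M(\mathbf A,\mathbf b)+\omega s\big)\ge(1-2\lambda)(D_0-\delta/2)\ge D_0-\delta.$$
As $\Omega\ge0$, Lemma 1 gives $D\ge D_0-\delta$. Decreasing $\epsilon$ preserves all three arguments. ∎

### 6.3 Proof of Theorem 1

Apply Proposition 1 to an unsatisfiable formula. Since $D\le\kappa R$, we get $D_0-\delta\le\kappa(R_0+\delta)$ for all $\delta>0$. Thus every profile satisfies
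$$D_0\le\kappa R_0.\tag{12}$$

**Algorithm.** Step 1, run to accuracy $\delta'$, produces a profile with $R_0\le R+\delta'$. The objective in Step 2 is affine on each cell cut out by the hyperplanes
$$L(y,a)+sz_y+b_y=L(y',a')+sz_{y'}+b_{y'},$$
where $\mathbf z$ ranges over the support of the profile. The dimension is fixed, so there are polynomially many cells. Solving a linear program on each finds a minimizer.

By Lemma 1 and (12), the returned rule satisfies
$$D\le W\le D_0\le\kappa R_0\le\kappa(R+\delta').\tag{13}$$
Taking $\delta'=\delta/|\mathcal A|$ proves Theorem 1.A.

**Lower bound.** Choose an instance with $D>\kappa'R$. For small $\delta'$, (13) shows that its profile has $D_0>\kappa'R_0$. Apply Proposition 1 to this fixed profile, with $\delta$ small enough that $c=R_0+\delta$ and $c'=D_0-\delta$ satisfy $c'>\kappa'c$. An algorithm guaranteeing $W\le\kappa'D$ would distinguish the two cases, because $W$ can be evaluated through (2). ∎

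### 6.4 Proof of Theorem 2

**(a)** Put $k=\lceil(\epsilon\delta)^{-q}\rceil$ and $\mathbf M=\mathbb E_Q\mathbf X\mathbf X^T$, which has trace at most 1. Define $\|\boldsymbol\alpha\|_Q=(\boldsymbol\alpha^T\mathbf M\boldsymbol\alpha)^{1/2}\le\|\boldsymbol\alpha\|_2$. We first cover the ball $\|\boldsymbol\alpha\|_q\le1/\epsilon$ in this seminorm.

Write $\boldsymbol\alpha=\boldsymbol\alpha'+\boldsymbol\alpha''$, where $\boldsymbol\alpha'$ contains the entries larger than $\delta$ in absolute value. Then $\boldsymbol\alpha'$ has at most $k$ nonzero entries, $\|\boldsymbol\alpha'\|_1\le k\delta$, and $\|\boldsymbol\alpha''\|_2\le\sqrt k\,\delta$.

At most $k^2$ coordinates have $M_{jj}\ge k^{-2}$. Deleting all other coordinates from $\boldsymbol\alpha'$ changes it by at most $\|\boldsymbol\alpha'\|_1/k\le\delta$ in $\|\cdot\|_Q$. The remaining sparse vectors have a Euclidean $\delta$-net of size $k^{O(k)}$.

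Projecting $\boldsymbol\alpha''$ onto the top $\min\{k,d\}$ eigenvectors of $\mathbf M$ changes it by at most $\delta$ in $\|\cdot\|_Q$, since the other eigenvalues are at most $1/k$. The projections also have a Euclidean $\delta$-net of size $k^{O(k)}$. Summing the two nets gives an explicit $4\delta$-net $\mathcal N$ of size $k^{O(k)}$.

For every $\mathbf A'$ with rows in $\mathcal N$, list the rules $\psi_{\mathbf A',\mathbf b}$ on the support of $Q$ as $\mathbf b$ varies. They are constant on the faces of a hyperplane arrangement as in Section 6.3, so there are polynomially many. Evaluate each by (2), and return one that is best to within $\delta$.

To bound its risk, take $(\mathbf A,\mathbf b)$ whose deterministic objective in (3) is at most $\min\{1,D+\delta\}$. Its rows have $\ell_q$-norm at most $1/\epsilon$, so some $\mathbf A'$ approximates each row within $4\delta$. Using $(\mathbf A,\mathbf b)$ in (2) gives
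$$W(\psi_{\mathbf A',\mathbf b})\le D+\delta+2\,\mathbb E_Q\|(\mathbf A-\mathbf A')\mathbf X\|_\infty\le D+(8t+1)\delta.$$
Rescaling $\delta$ completes the proof.

**(b)** Use the instances of Theorem 1.B and any $\delta<c'-\kappa'c$. Since $1/\epsilon\le N^{1/q+o(1)}$, the assumed algorithm would decide 3SAT formulas of size $N$ in time $2^{o(N)}$. By the sparsification lemma [17], this contradicts the Exponential Time Hypothesis. ∎

### 6.5 Proof of Theorem 3

#### 6.5.1 Top-$k$ Loss

Take $S=k+1$ and $\mathbf T=\mathbf 0$. Given $\zeta$, choose the $k$ labels with the largest inclusion probabilities. These probabilities sum to $k$ over all labels, so every omitted label has $L(y,\zeta)\ge1/(k+1)$. This proves (4).

Conversely, take the profile with $Y=1$, $\omega=0$, and $\mathbf Z$ the indicator of $\{1,\dots,k+1\}$. A uniformly random $k$-subset of these labels shows that $R_0\le1/(k+1)$. Every deterministic action omits one of them, so $D_0\ge1$. Now apply (12).

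#### 6.5.2 0-1 Loss: Lower Bound

A bipartition of the labels separates at most a fraction
$$\beta=\frac{\lfloor K^2/4\rfloor}{\binom K2}=\frac r{2r-1}$$
of all pairs. Integrating over thresholds, the average of $|b_i-b_j|$ over pairs is at most $\beta\operatorname{osc}(\mathbf b)$.

Give mass $\beta$ to each $(\mathbf e_y,y)$. Spread mass 1 uniformly over the points $(\frac12(\mathbf e_i+\mathbf e_j),\,i)$ with $i\ne j$, and put $\omega=\beta/2$. Dividing all masses and $\omega$ by $1+K\beta$ gives a profile. We omit this common factor. Choosing $\zeta=\mathbf Z$ in $F$ gives $R_0\le(1+\beta)/2$.

Every action misses at least one of any two distinct labels $i,j$. Therefore
$$G(\mathbf z)\ge\tfrac12(1+z_i+z_j),\qquad G(\mathbf z)\ge1+\min\{z_i,z_j\}.$$
For $y$ minimizing $b_y$, the first inequality gives $g(y,s\mathbf e_y+\mathbf b)\ge\frac12(1-s+\operatorname{osc}\mathbf b)$. By the second, the midpoints contribute at least $1-\frac\beta2\operatorname{osc}\mathbf b$. Adding $\omega s$ yields $D_0\ge1+\beta/2$. By (12), for every $K$,
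$$\kappa^+\ge\frac{2+\beta}{1+\beta}=\frac{5r-2}{3r-1}.$$

#### 6.5.3 0-1 Loss: Upper Bound

The case $K=2$ is the case $m=1$ of Theorem 4. In general, let $z_{(1)}\ge z_{(2)}$ be the two largest coordinates of $\mathbf z$, and put
$$\bar G(\mathbf z)=G(\mathbf z)-1=\max\{z_{(1)}-1,\ z_{(2)}\}=\min_a\max\Big\{z_a-1,\ \max_{y\ne a}z_y\Big\}.$$
Let $J$ be a random set containing each label with probability $\pi$. Take $S=1+\tau$ and $T_y=\tau(\mathbf 1(y\in J)-\pi)$. With $\mathbf w=S\zeta$, condition (4) becomes
$$\mathbb E\,\bar G(\mathbf w+\tau\mathbf 1_J)\le\tau(1+\pi)\qquad\text{for all }\mathbf w\ge\mathbf 0\text{ with }\textstyle\sum_yw_y=1+\tau.\tag{14}$$
The laws of $J$ below are symmetric, so we assume $w_1\ge w_2\ge\cdots$.

**Three classes.** Let $J$ be a uniform singleton and $\tau=3/5$. We need the three values of $\bar G$ to sum to at most $12/5$.

- If $w_1\ge w_2+2/5$, then $w_2\le3/5$. Action 1 bounds the three values by $w_1-2/5$, $w_2+3/5$ and $w_3+3/5$.
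- Otherwise, actions $1,2,1$ bound them by $w_2$, $w_1$ and $w_3+4/5$, respectively.

In both cases the bounds sum to $12/5$.

**Many classes.** Let $K=2r$ with $r\ge4$. Let $J$ be a uniform $r$-subset, and put $\tau=(2r-1)/(3r-1)$. Deleting coordinates cannot increase $\bar G$. Hence proving (14) here proves it for every $K\le2r$, by adding dummy labels of weight zero. This covers odd $K\ge7$, and gives the bound $18/11$ for $K\le6$.

Two given labels both belong to $J$ with probability
$$\theta=\frac{r-1}{2(2r-1)}\in\Big[\frac3{14},\frac14\Big).$$
Put $c=1/\tau=2-2\theta\le11/7$. Let $\mathbf v=c\mathbf w$, so that $\sum_jv_j=c+1$, and let $U_j=v_j-\mathbf 1(j\notin J)$. Then (14) is equivalent to
$$\mathbb E\max\{U_{(1)}-c,\ U_{(2)}\}\le\tfrac12.\tag{15}$$

Suppose first that $v_1\ge c$. Then $v_j\le1$ for $j\ge2$. Choosing action 1 bounds the maximum in (15) by
$$\mathbf 1(1\in J)(v_1-c)+\sum_{j\ge2}\mathbf 1(j\in J)v_j,$$
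whose expectation is $1/2$.

Now suppose $v_1<c$. The left side of (15) is at most
$$\mathbb E(U_{(2)})_+=\int_0^1\varphi(x)\,dx,\qquad \varphi(x)=\Pr(U_{(2)}>x)+\Pr(U_{(2)}>1+x).$$
Let $n=\#\{j:v_j>x\}$ and $k=\#\{j:v_j>1+x\}$. Then $k\le2$ and $\int_0^1(n+k)\,dx=c+1$. The value of $\varphi$ depends only on $(n,k)$:

| $(n,k)$ | $\varphi$ |
|---|---|
| $n\le1$ | $0$ |
| $(2,0)$ | $\theta$ |
| $(3,0)$ or $(2,1)$ | $1/2$ |
| $(4,0)$ | at most $7/9$ |
| $(3,1)$ | $1-\theta$ |
| $(5,0)$ | at most $35/36$ |
| any other pair with $k\le1$ | at most $1$ |
| $k=2$ | $1+\theta$ |

For $k=1$, $\varphi$ is the probability that $J$ meets a given set of $n-1$ labels. For $k=0$, it is the probability that $J$ contains at least two of $n$ given labels, and the number it contains is symmetric about $n/2$. The entries $(4,0)$ and $(5,0)$ then follow, for $r\ge4$, from
$$\Pr(\text{exactly 2 of 4})=\frac{3r(r-1)}{2(2r-1)(2r-3)}\le\frac59,\qquad \Pr(\text{exactly 1 of 5})=\frac{5r(r-3)}{8(2r-1)(2r-3)}\ge\frac5{128}.$$

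There are three cases.

- If $v_2\ge1$, then $n\ge2$ on $(0,1)$. The table gives $\varphi\le\theta+(n+k-2)/2$, whose integral is $\theta+(c-1)/2=1/2$.
- If $v_1\ge1>v_2$, then $n\ge1$ and $k\le1$. The table gives $\varphi\le\frac7{22}(n+k-1)$, whose integral is $7c/22\le1/2$.
- If $v_1<1$, then $k=0$. The table gives $\varphi\le\frac7{36}n$, whose integral is $7(c+1)/36\le1/2$.

This proves (15). Lemma 2 gives $\kappa^+\le1+\tau=(5r-2)/(3r-1)$. ∎

### 6.6 Proofs of Theorem 4 and Corollary 1

Represent a binary score vector by the scalar $u$ with $z_y=yu/2$, and represent offsets in the same way. Let $\rho(u)=\operatorname{dist}(u,\mathcal A_m)$. Then
$$g(y,u)=\tfrac12\big(1-yu+\rho(u)\big),\qquad f(y,u)=\tfrac12\big(1-yu+(|u|-1)_+\big)\ge\tfrac12(1-yu)_+.$$
Condition (4) becomes
$$\mathbb E\,\rho(Su+T)\le\mathbb ES-1\qquad\text{for all }|u|\le1.\tag{16}$$
On $[-1-\frac1m,1+\frac1m]$, the function $\rho$ is a triangular wave of period $2/m$ and height $1/m$.

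**The set $\Gamma^+$.** Take $S=1+\frac1{2m}$ and $T=\pm\frac1{2m}$ with equal probabilities. Values of the wave at two points $1/m$ apart sum to $1/m$, which proves (16). For $m=1$ the two rules are $\operatorname{sign}(u\pm1/3)$, as described in Section 2.2.

For the lower bound, give probability $1/3$ to each of $(u,y)=(1,1)$ and $(-1,-1)$. With the remaining probability take $u=\pm(1-1/m)$, with independent uniform sign and label. Put $\omega=1/6$, so that $R_0=1/3$.

Write $\Delta=\max\{|s-1|,|b|\}$. The first two points contribute at least
$$\tfrac16\big[(1-s-b)_++(1-s+b)_+\big]=\tfrac16(1-s+\Delta).$$
The function $\rho$ is 1-Lipschitz and equals $1/m$ at $\pm(1-1/m)$. Since $|x+b|+|x-b|=2\max\{|x|,|b|\}$, the remaining points contribute at least $\frac16(1+1/m-\Delta)$. Adding $s/6$ gives $D_0\ge\frac13(1+\frac1{2m})$, and (12) applies.

**The set $\Gamma$, odd $m$.** The constant $S=1+1/m$ satisfies (16). The profile with $u=0$, $y=1$ and $\omega=0$ has $R_0=1/2$ and $D_0=(1+1/m)/2$.

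**The set $\Gamma$, even $m$.** Let $S=1$ with probability $\frac{m+2}{2m+2}$, and let $S=\sigma:=\frac{m+2}m$ otherwise. Then $\mathbb ES=1+\frac1{m+1}$ and
$$\mathbb E\rho(Su)=\frac{m+2}{2m+2}\Big[\operatorname{dist}(u,\mathcal A_m)+\operatorname{dist}(u,\mathcal A_m/\sigma)\Big].$$
By symmetry, assume $u\ge0$. Then $u$ lies in an interval $[\frac{2j}{m+2},\frac{2j+2}{m+2}]$ with $0\le j\le m/2$, and this interval contains $2j/m\in\mathcal A_m$. The point $u$ lies between $2j/m$ and an endpoint belonging to $\mathcal A_m/\sigma$. For $j=m/2$, this is the left endpoint. Thus the bracket is at most $2/(m+2)$, which proves (16).

For the lower bound, let $y=1$. Take $u=1/m$ with probability $\frac m{m+2}$ and $u=1$ otherwise, and put $\omega=\frac1{m+2}$. Then $R_0=\frac{m+1}{2(m+2)}$. Since $\rho(s/m)\ge(1-|s-1|)/m$, the objective at any scale $s$ is at least
$$\frac1{m+2}\Big[\frac{m-s+1-|s-1|}2+(1-s)_++s\Big]=\frac12.$$
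Inequality (12) completes the proof of Theorem 4.

**Corollary 1.** For $m=1$, the profiles above have $R_0=1/2$ and $D_0\ge1$ for $\Gamma$, and $R_0=1/3$ and $D_0\ge1/2$ for $\Gamma^+$. Multiply their probabilities and $\omega$ by a rational $\vartheta\in(0,1]$. Put the remaining probability on $(u,y)=(1,1)$, where $f=0$. Since $g\ge0$, this multiplies both $R_0$ and the lower bound on $D_0$ by $\vartheta$. Choose $\vartheta$ so that $R_0$ is sufficiently close to $c$, and apply Proposition 1. ∎
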